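\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exm}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{The price of convexified loss in PAC-Bayesian\\ 1-bit matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast misclassification rates for PAC-Bayesian 1-bit matrix completion with the hinge loss assume that the $\pm1$ matrix of Bayes labels has low rank. We ask what happens when it is only the sign of a matrix of rank $r\ge3$. For $d\times d$ matrices, bounded predictions, a hard margin condition and arbitrary sampling, we show that the worst-case misclassification excess risk of the Gibbs posterior is
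$\min\{1,(d^{2-1/(r-1)}/n)^{1/2},d^2/n\}$, up to logarithmic factors. The hinge loss thus needs about $d^{2-1/(r-1)}$ observations on problems that the 0-1 loss, with the same prior and temperature, solves with $O(d\log d)$. We also determine how the rate depends on a bound on the sampling density. The results cover posterior draws, posterior means and mean-field approximations. The lower bounds extend to the logistic and exponential losses.
\end{abstract}

\section{Introduction and motivation}

PAC-Bayesian classifiers are usually computed with a convex surrogate in place of the 0-1 loss. \citet{mai} showed that, under a low-noise condition, this need not slow down the misclassification rate. One application there is 1-bit matrix completion with the hinge loss and the low-rank prior of \citet{cottet}. Both papers note that a matrix predicts only through its signs. Their rates, however, depend on the rank of the $\pm1$ matrix of Bayes labels. We ask how the same posterior behaves when these labels are merely the signs of a low-rank matrix.

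We observe $n$ i.i.d.\ copies of a pair $(X,Y)$ with law $\PP$. The position $X\in[d_1]\times[d_2]$ has law $\mu$, and the label $Y$ lies in $\{-1,1\}$. Let $M^*\in\{-1,1\}^{d_1\times d_2}$ be the Bayes classifier, and put
$\eta_{ij}=\PP(Y\ne M^*_{ij}\mid X=(i,j))$.
A real matrix $M$ predicts $\sign(M_X)$, where $\sign(0)=1$. Its misclassification excess risk is
\[
\Ex_{0/1}(M)=R_{0/1}(M)-R^*_{0/1}
=\sum_{i,j}\mu_{ij}(1-2\eta_{ij})\mathbf 1\{\sign(M_{ij})\ne M^*_{ij}\}.
\]
The \emph{sign-rank} of $M^*$ is the least rank of a matrix $A$ without zero entries such that $M^*=\sign(A)$.

Low sign-rank is the natural form of a latent factor model for binary preferences, and it is the setting of the ``type B'' simulations of \citet{cottet}. It also suffices for a fast rate. For $d_1\ge d_2$ there are $\exp(O(rd_1\log d_1))$ matrices of sign-rank at most $r$ \citep{srebro}. Under a hard margin condition, minimizing the 0-1 loss over them gives excess risk $O(rd_1\log(d_1)/n)$ for every $\mu$ \citep{massart}.

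The guarantees for convex losses ask for more. Those for the hinge loss require $M^*$ itself to have low rank, or to be close to such a matrix \citep{cottet,acl,mai}. Yet $\sign(i-j+1/2)$ already has sign-rank two and full rank. Likelihood methods require a known link function \citep{davenport}.

We determine the worst-case rate of the hinge-loss posterior, up to logarithmic factors, for every sign-rank $r\ge3$. If $d_1\ge d_2$ and no entry is sampled with more than $\Lambda\ge2$ times the uniform probability, the rate is
\begin{equation}\label{eq:psi}
\psi=\min\left\{1,\ \Big(\frac{\Lambda^{r-2}d_1}{n}\Big)^{1/r},\
\Big(\frac{d_1d_2^{(r-2)/(r-1)}}{n}\Big)^{1/2},\ \frac{d_1d_2}{n}\right\}.
\end{equation}
Arbitrary sampling, as in \citet{mai}, is the case $\Lambda=\infty$. For square matrices and large $r$, the required sample size is then close to the total number of entries.

The main contribution is the lower bound. It cannot be deduced from a lower bound on the hinge risk: a small multiple of $A$ belongs to the model and classifies perfectly, although its hinge risk is large. We have to show that the posterior actually gets signs wrong.

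Several earlier works are close to this one. \citet{long} showed that random label noise can defeat convex losses over a fixed linear class. Our model may contain $M^*$ itself, so the issue here is sample size. \citet{daniely} proved lower bounds for kernel methods by placing a heavy and a light class on nearby parallel hyperplanes. We use this device too, in a setting where the features are learned from the data. \citet{hatami} used Fourier analysis on integer grids to show that sign-rank three allows polynomially small discrepancy, and \citet{ahmed} obtained discrepancy $O(d^{-1/6}\log^{3/2}d)$. Our construction is in their spirit. The exponent $(r-2)/(r-1)$ is familiar from geometric discrepancy and exact factorizations of halfspaces \citep{matousek,mnt}. These results do not bound the misclassification risk of a posterior. To our knowledge, the sample size threshold and the lower bounds below are new.

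Section \ref{sc:main} gives a general upper bound, a general lower bound and the rate \eqref{eq:psi}. Section \ref{sc:app} compares the hinge and 0-1 losses on a single distribution and treats uniform sampling. Section \ref{sc:concl} concludes. The proofs are in Appendix \ref{sc:proof}.

\section{Main result}\label{sc:main}

\subsection{PAC-Bayesian framework}

Throughout, $d_1\ge d_2\ge2$, $n\ge2$ and $\ell=\log(nd_1)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|M\|_{1,\mu}=\sum_{i,j}\mu_{ij}|M_{ij}|$. We write $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Frobenius and operator norms.

Fix an integer $1\le K\le d_2$. The parameter is $\theta=(L,R,\gamma)$, with $L\in\mathbb R^{d_1\times K}$ and $R\in\mathbb R^{d_2\times K}$, and it predicts through $M=LR^\top$. The prior $\pi$ is that of \citet{cottet}:
\[
\gamma_1,\dots,\gamma_K\stackrel{iid}{\sim}\pi^\gamma,\qquad
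L_{i,\cdot},\,R_{j,\cdot}\mid\gamma\stackrel{iid}{\sim}\mathcal N(0,\mathrm{diag}(\gamma)).
\]
Unless stated otherwise, $\phi(v)=(1-v)_+$ is the hinge loss. Put
\[
r_n^\phi(M)=\frac1n\sum_{t=1}^n\phi(Y_tM_{X_t}),\qquad
\Ex_\phi(M)=\E[\phi(YM_X)-\phi(YM^*_X)].
\]
For $\lambda=\beta n$ with $\beta>0$ fixed, the Gibbs posterior on a parameter set $\Theta$ is proportional to $\exp[-\lambda r_n^\phi(M)]\mathbf 1_\Theta(\theta)\pi(d\theta)$.

We let $\hat\rho$ denote any data-dependent probability measure on $\Theta$ such that
\begin{equation}\label{eq:vb}
\lambda\E_{\hat\rho}[r_n^\phi]+\KL(\hat\rho\|\pi)\le\lambda\E_\rho[r_n^\phi]+\KL(\rho\|\pi)+1
\end{equation}
for every $\rho$ on $\Theta$ under which all scalar coordinates of $\theta$ are independent. Here $\KL$ is the Kullback--Leibler divergence. The Gibbs posterior satisfies \eqref{eq:vb}, and so does its mean-field variational approximation.

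The mean estimator is $\hat M=\E_{\hat\rho}[LR^\top]$. The symbol $\Risk(\PP)$ stands for either of
\[
\E\,\E_{\hat\rho}[\Ex_{0/1}(M)]\qquad\text{and}\qquad\E[\Ex_{0/1}(\hat M)].
\]
Every statement about $\Risk$ holds for both.

\subsection{Main result}
\subsubsection{Assumptions}

The following assumptions are in force throughout.

\begin{assume}[Bounded loss]\label{as:bounded}
We have $\Theta=\{\theta:\|LR^\top\|_\infty\le B\}$ for a constant $B\ge2$.
\end{assume}

\begin{assume}[Prior variances]\label{as:prior}
For a constant $A_0$ and some $0<\gamma_0\le(nd_1)^{-3}$, both $[1,2]$ and $[\gamma_0,2\gamma_0]$ have $\pi^\gamma$-mass at least $(nd_1)^{-A_0}$.
\end{assume}

\begin{assume}[Margin condition]\label{as:margin}
For a constant $h\in(0,1)$, we have $\eta_{ij}\le(1-h)/2$ for all $i,j$.
\end{assume}

Assumption \ref{as:bounded} enforces the bounded loss condition of \citet{mai}. Assumption \ref{as:prior} holds for any fixed Gamma distribution, and for an inverse-Gamma distribution with fixed shape and scale $(nd_1)^{-3}$. Assumption \ref{as:margin} is Massart's condition. We speak of \emph{random label noise} when all $\eta_{ij}$ equal one number $\eta$. Our lower bounds use only such noise.

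Let $\mathcal D(r,\Lambda,h)$ be the set of laws satisfying Assumption \ref{as:margin} for which $M^*$ has sign-rank at most $r$ and $\mu_{ij}\le\Lambda/(d_1d_2)$ for all $i,j$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $r,h,\beta,B,A_0$, and on $\eta$ and $\phi$ when these are specified.

\subsubsection{Main results}

We begin with a relative bound in expectation. It is of a standard type \citep{zhang06,catoni}. We keep the divergence on the left-hand side because the lower bound needs it.

\begin{theorem}\label{thm:oracle}
Assume that $\tanh(2\beta)<h$. Let $1\le k\le K$, and let $T$ be a matrix with $\rank(T)\le k$ and $\|T\|_\infty\le3/2$. Put
\[
F=\|T-M^*\|_{1,\mu}+\frac{kd_1\ell}{n}.
\]
Then
\[
\E\Big[\E_{\hat\rho}[\Ex_\phi(M)]+\frac{\KL(\hat\rho\|\pi)}{n}\Big]\le CF
\qquad\text{and}\qquad \Risk(\PP)\le CF.
\]
\end{theorem}

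A \emph{test} for $M^*$ is a matrix $G=\nu+H$ of the following form. The matrix $\nu$ is a probability distribution on $\{M^*=-1\}$. The matrix $H$ is supported on $\{M^*=1\}$, and its entries, which may have either sign, sum to $-1$. Put $\sigma(G)=\sqrt{d_1d_2}\,\|G\|_\op$.

\begin{theorem}\label{thm:lower}
Assume random label noise with $0<\eta<1/(1+e^{4\beta})$. Let $T$ and $F$ be as in Theorem \ref{thm:oracle}, and let $G=\nu+H$ be a test for $M^*$. Suppose that $\mu\ge p\nu$ and $\mu\ge q|H|$ entrywise, where $p,q>0$. Suppose also that $\mu_{ij}\ge1/(2d_1d_2)$ except on a fraction $\omega$ of the entries. Then
\[
\Risk(\PP)\ge\frac{(1-2\eta)p}{B}
\left\{1-|\langle G,T\rangle|-C\sqrt{\frac{\|H\|_1F}{q}}
-C\sigma(G)\sqrt{(F+\omega)\min\Big(K,\frac{nF}{d_1}\Big)}\right\}.
\]
\end{theorem}

\begin{remark}
We apply Theorem \ref{thm:lower} to a matrix $T$ of small rank that has the wrong sign on the support of $\nu$. By Theorem \ref{thm:oracle}, the existence of this cheap competitor limits $\KL(\hat\rho\|\pi)$. Because the prior is rotation invariant, $\hat\rho$ then behaves like a matrix of rank $\KL(\hat\rho\|\pi)/d_1$ (Lemma \ref{lem:rot}), so it barely correlates with $G$. The loss forces $M$ to be near $1$ on the support of $H$. Hence $M$ must also be near $1$ on average under $\nu$, where the Bayes label is $-1$.
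\end{remark}

The two bounds match on the classes $\mathcal D(r,\Lambda,h)$. This is our main result.

\begin{theorem}\label{thm:main}
Let $r\ge3$ and $\Lambda\in[2,\infty]$, and let $\psi$ be given by \eqref{eq:psi}.
\begin{enumerate}
\item[(i)] If $K=d_2$ and $\tanh(2\beta)<h$, then
\[
\sup_{\PP\in\mathcal D(r,\Lambda,h)}\Risk(\PP)\le C\ell^4\psi.
\]
\item[(ii)] For every $K\le d_2$ and every $\beta>0$, if $d_2\ge C\ell^8$ and $n\ge Cd_1\ell^5$, then
\[
\sup_{\PP\in\mathcal D(r,\Lambda,h)}\Risk(\PP)\ge c\,\ell^{-8}\psi.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The posterior in (i) uses neither $r$ nor $\Lambda$. By (ii), no choice of $K$, of $\pi^\gamma$ or of the constant $\beta$ improves its rate by more than logarithmic factors. The proofs use the prior only through the bound $\rank(M)\le K$, its invariance under left rotations, and Lemma \ref{lem:mass}.
\end{remark}

The lower bounds are not special to the hinge loss. They follow from an entrywise version of the Bernstein condition of \citet{mai}.

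\begin{cor}\label{cor:loss}
Let $\phi:\mathbb R\to[0,\infty)$ be convex, and put $\Phi_\eta(v)=(1-\eta)\phi(v)+\eta\phi(-v)$. Suppose that, for some $\eta\in(0,1/2)$ and $\kappa>0$,
\begin{equation}\label{eq:bern}
\Phi_\eta(v)-\Phi_\eta(1)\ge\kappa(v-1)^2\qquad\text{for all }|v|\le B.
\end{equation}
Let $h\le1-2\eta$, and let $\beta>0$ be small enough. Then Theorems \ref{thm:main}(ii), \ref{thm:sep}(i) and \ref{thm:unif} hold for the posterior built on $\phi$.
\end{cor}

Condition \eqref{eq:bern} holds for the logistic loss with $\eta=1/(1+e)$, and for the exponential loss with $\eta=1/(1+e^2)$.

\subsubsection*{Examples}

\begin{exm}[Arbitrary sampling]
Let $d_1=d_2=d$ and $\Lambda=\infty$. Then $\psi$ starts to decrease at $n=d^{2-1/(r-1)}$. This is $d^{3/2}$ for three latent factors and $d^{1.9}$ for eleven. If $M^*$ itself has rank $r$, Theorem \ref{thm:oracle} with $T=M^*$ gives instead the rate $rd\ell/n$ of \citet{mai}.
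\end{exm}

\begin{exm}[Mildly uneven sampling]
Let $d_1=d_2=d$ and $\Lambda=d^\alpha$ with $0<\alpha\le1/(r-1)$. Then $\psi$ starts to decrease at $n=d^{1+(r-2)\alpha}$. For large $r$, oversampling by the small factor $d^{1/(r-1)}$ is already as harmful as arbitrary sampling.
\end{exm}

\section{Application}\label{sc:app}

We give two further consequences of Theorem \ref{thm:lower}. Neither lower bound loses a logarithmic factor.

\subsection{The hinge loss against the 0-1 loss}

Put
\[
n^*=d_1\min\{\Lambda,\,d_2^{1/(r-1)}\}^{r-2}.
\]
Let $\hat\rho_{0/1}$ be the Gibbs posterior for the 0-1 loss, with the same $\pi$, $\Theta$ and $\lambda$.

\begin{theorem}\label{thm:sep}
Let $r\ge3$, $\Lambda\in[2,\infty]$, $\beta>0$ and $d_2\ge C$. There is a law $\PP\in\mathcal D(r,\Lambda,h)$, with random label noise and not depending on $n$ or $K$, such that the following hold whenever $n\ge Cd_1\ell$.
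\begin{enumerate}
\item[(i)] If $\min(n,Kd_1)\le cn^*$, then $\Risk(\PP)\ge c$.
\item[(ii)] If $K\ge r$, then $\E\,\E_{\hat\rho_{0/1}}[\Ex_{0/1}(M)]\le Cd_1\ell/n$.
\end{enumerate}
\end{theorem}

\begin{remark}
The two posteriors differ only in the loss. For $d_1=d_2=K=d$, $\Lambda=\infty$ and $n=\lfloor cn^*\rfloor$, one has constant excess risk and the other has excess risk $O(d^{-(r-2)/(r-1)}\log d)$. Setting $K$ equal to the true sign-rank does not help. By (i), for large $d$ the hinge-loss posterior is then inconsistent as $n\to\infty$.
\end{remark}

\subsection{Uniform sampling}

Theorem \ref{thm:main} does not cover $\Lambda=1$. Even in that case, the exponent of the rate must tend to zero as the sign-rank grows.

\begin{theorem}\label{thm:unif}
Let $\beta>0$, and let $t\ge3$ be an integer with $t(t+1)/2\le r$. If $Cd_1\ell^2\le n\le cd_1d_2$, there is a law $\PP\in\mathcal D(r,1,h)$ with random label noise such that
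\[
\Risk(\PP)\ge c\,(d_1/n)^{1/t}.
\]
\end{theorem}

\section{Concluding discussions}\label{sc:concl}

The 0-1 loss asks the model to reproduce the signs of $M^*$. With noisy labels, the hinge loss asks it to reproduce the values. Under a rotation invariant low-rank prior the second task can be polynomially more expensive, and Theorem \ref{thm:main} shows that the misclassification risk bears this cost in full. The obstruction comes from the Bernstein condition \eqref{eq:bern}, the same kind of condition that yields fast rates when $M^*$ has low rank.

Some cases remain open. We have not determined the logarithmic factors, the rate for $r=2$, or the exact exponent for this posterior when $\Lambda=1$. Our lower bounds also rely on Assumption \ref{as:bounded} and on $\lambda$ being proportional to $n$. Removing the former would require control of low-rank approximations of $M^*$ that have a few very large entries.

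\appendix
\section{Proofs}\label{sc:proof}

The four lemmas used below are stated and proved in Section \ref{sc:lemmas}. We also use the Donsker--Varadhan inequality: for a probability measure $\rho$ on $\Theta$ and a function $f$ bounded on $\Theta$,
\begin{equation}\label{eq:dv}
\E_\rho[f]\le\KL(\rho\|\pi)+\log\int_\Theta e^f\,d\pi .
\end{equation}

\subsection{Proofs for Section \ref{sc:main}}

\begin{proof}[\bf Proof of Theorem \ref{thm:oracle}]
Let $\|M\|_\infty\le B$ and $\Delta=\phi(YM_X)-\phi(YM^*_X)$. We first show that, for a constant $c_0>0$,
\begin{equation}\label{eq:central}
\E[e^{-2\beta\Delta}]\le1-c_0\Ex_\phi(M).
\end{equation}
Condition on $X=(i,j)$, and put $v=M^*_{ij}M_{ij}$. If $v\ge1$, then $0\le\Delta\le B$, so $1-e^{-2\beta\Delta}\ge c\Delta$.

If $v<1$, put $x=1-v\le B+1$. Then $\Delta=x$ with probability $1-\eta_{ij}$, and $\Delta=-\min(x,2)$ otherwise. Since $e^{2\beta\min(x,2)}-1\le e^{4\beta}(1-e^{-2\beta x})$,
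\[
\E[1-e^{-2\beta\Delta}\mid X]\ge(1-\eta_{ij}-\eta_{ij}e^{4\beta})(1-e^{-2\beta x})\ge cx\ge c\,\E[\Delta\mid X].
\]
The first factor is bounded below because $\tanh(2\beta)<h$. This proves \eqref{eq:central}.

Put $\Delta_n(M)=r_n^\phi(M)-r_n^\phi(M^*)$. By independence and \eqref{eq:central},
\[
\E\int_\Theta\exp\{c_0n\Ex_\phi(M)-2\lambda\Delta_n(M)\}\,d\pi\le1.
\]
Apply \eqref{eq:dv} and Jensen's inequality, and add $\E\,\KL(\hat\rho\|\pi)$ to both sides. Then use \eqref{eq:vb} with the measure $\rho_T$ of Lemma \ref{lem:mass}. This gives
\begin{align}
\E\big[c_0n\E_{\hat\rho}[\Ex_\phi]+\KL(\hat\rho\|\pi)\big]
&\le2\,\E\big[\lambda\E_{\hat\rho}[\Delta_n]+\KL(\hat\rho\|\pi)\big]\notag\\
&\le2\big(\lambda\E_{\rho_T}[\Ex_\phi]+\KL(\rho_T\|\pi)+1\big).\label{eq:oracle}
\end{align}
As $\phi$ is Lipschitz, Lemma \ref{lem:mass} bounds the right-hand side by $CnF$.

Finally, $\E[\Delta\mid X]$ is nonnegative, and it is at least $1-2\eta_{ij}$ when $v\le0$. Thus $\Ex_{0/1}\le\Ex_\phi$, which is the inequality of \citet{zhang04}. Convexity gives $\Ex_\phi(\hat M)\le\E_{\hat\rho}[\Ex_\phi]$, and both bounds on $\Risk$ follow.
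\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Theorem \ref{thm:oracle} applies with $1-2\eta$ in place of $h$. The hinge loss satisfies \eqref{eq:bern}, because $\Phi_\eta(v)-\Phi_\eta(1)\ge\min(\eta,1-2\eta)|v-1|$. Writing $\bar\E=\E\,\E_{\hat\rho}$, we obtain
\begin{equation}\label{eq:two}
\bar\E\sum_{i,j}\mu_{ij}(M_{ij}-M^*_{ij})^2\le CF,\qquad \E\,\KL(\hat\rho\|\pi)\le CnF.
\end{equation}
Since $\langle H,M^*\rangle=-1$,
\begin{equation}\label{eq:id}
\langle\nu,M\rangle=1+\langle G,T\rangle-\langle H,M-M^*\rangle+\langle G,M-T\rangle.
\end{equation}
By the Cauchy--Schwarz inequality, $|H|\le\mu/q$ and \eqref{eq:two},
\[
\bar\E|\langle H,M-M^*\rangle|\le C\sqrt{\|H\|_1F/q}.
\]
Next, \eqref{eq:two} and $\|T-M^*\|_\infty\le5/2$ give
\[
\frac{\bar\E\|M-T\|_F^2}{d_1d_2}\le2\,\bar\E\sum_{i,j}\mu_{ij}(M_{ij}-T_{ij})^2+4B^2\omega\le C(F+\omega).
\]
Apply Lemma \ref{lem:rot} to $\hat\rho$, and then the Cauchy--Schwarz inequality over the sample. Since $k\le\min(K,nF/d_1)$, the second bound in \eqref{eq:two} yields
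\[
|\bar\E\langle G,M-T\rangle|\le C\sigma(G)\sqrt{(F+\omega)\min(K,nF/d_1)}.
\]
By \eqref{eq:id}, $\bar\E\langle\nu,M\rangle=\E\langle\nu,\hat M\rangle$ is therefore at least the expression in braces in the theorem. Lastly, every matrix $M$ with $\|M\|_\infty\le B$ satisfies
\[
\Ex_{0/1}(M)\ge(1-2\eta)\,p\,\nu\{M>0\}\ge\frac{(1-2\eta)p}{B}\langle\nu,M\rangle .
\]
We apply this to a draw from $\hat\rho$ and to $\hat M$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}(i)]
Any $m$ hyperplanes through the origin cut $\mathbb R^r$ into at most $Cm^{r-1}$ open cells. So the restriction of $M^*$ to any $m$ rows has at most $Cm^{r-1}$ distinct columns. For $r\ge3$, this property has two known consequences.
\begin{itemize}
\item For $0<\xi\le1$, a family of columns that pairwise differ in more than a fraction $\xi$ of the rows has at most $C\xi^{-(r-1)}$ members. This is the packing lemma of \citet{haussler}, in the form given in \citet[Chapter 5]{matousek}.
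\item Any $m$ columns can be ordered so that each row changes sign at most $Cm^{(r-2)/(r-1)}$ times. This is the spanning path theorem of \citet{cw}.
\end{itemize}
Let $0<\epsilon\le1$. Take a maximal family as in the first statement, with $\xi=\epsilon/\Lambda$. Replace each column of $M^*$ by its nearest member, and call the result $S$. If $\Lambda=\infty$, take $S=M^*$. Then $\|S-M^*\|_{1,\mu}\le2\epsilon$.

Order the distinct columns of $S$ by the second statement, keeping equal columns together. Each row then changes sign at most $C\min\{\Lambda/\epsilon,d_2^{1/(r-1)}\}^{r-2}$ times. Every $d_1\times d_2$ matrix has rank at most $K=d_2$, so Lemma \ref{lem:hash} and Theorem \ref{thm:oracle} give
\[
\Risk(\PP)\le C\epsilon+\frac{C\ell^4d_1}{n\epsilon}\min\{\Lambda/\epsilon,\,d_2^{1/(r-1)}\}^{r-2}.
\]
If $\psi$ equals the second or third term of \eqref{eq:psi}, take $\epsilon=\psi$. If it equals the fourth, use Theorem \ref{thm:oracle} with $T=M^*$. The case $\psi=1$ is trivial.
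\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}(ii)]
We use random label noise with $\eta=\min\{(1-h)/2,\,1/(2+e^{4\beta})\}$.

\medskip\noindent\emph{Step 1: a grid of points and hyperplanes.}
Put $D=r-2$ and $Q=8(D+1)$. Let $N\ge2$ be an integer with $QN^{D+1}\le d_2$. Give each row a type $(a,b)$ and each column a type $(u,v)$, where
\[
a,u\in\{0,\dots,N-1\}^D,\qquad b\in\{1,\dots,N\},\qquad v\in\{0,\dots,QN-1\}.
\]
Assign types as evenly as possible, so that each multiplicity is within a factor two of the average. Define the matrix
\begin{equation}\label{eq:z}
z_{ij}=v-b-\langle a,u\rangle/N .
\end{equation}
Its entries are multiples of $1/N$. Hence $z+1/(2N)$ has no zero entries, and its rank is at most $D+2$.

Since $1\le b+\langle a,u\rangle/N\le(D+1)N$, counting values of $v$ gives two facts. First, at most a quarter of the entries have $z<0$. Second, for a half-open interval $I$ of integer length $w$, the fraction of entries with $z\in I$ is at most $2w/(QN)$. This fraction is at least $w/(2QN)$ if $I\subset[-1,DN)$.

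\medskip\noindent\emph{Step 2: a family of hard distributions.}
For an integer $m\ge1$ and $0<\delta\le1$, put
\[
k(m,\delta)=m^D\min\{m,\,C_2\ell^3/\delta\},
\]
where $C_2\ge1$ is a constant fixed below. We claim that there is a constant $c_1\in(0,1)$ with the following property. Suppose that $\delta\le c_1$ and that $W\ge2$ is an integer with
\begin{align}
mW&\le c_1\min\{\Lambda/\delta,\ d_2^{1/(D+1)}\},\label{eq:a}\\
k(m,\delta)&\le\min\{K,\ n\delta/(d_1\ell)\},\label{eq:b}\\
(\delta+1/m)\min\{K,\ n\delta/d_1\}&\le c_1(mW)^D.\label{eq:c}
\end{align}
Then some $\PP\in\mathcal D(r,\Lambda,h)$ has $\Risk(\PP)\ge c\delta$.

Take $N=mW$, which is allowed in Step 1 by \eqref{eq:a} if $c_1$ is small. Let $M^*=\sign(z+1/(2N))$, and define the sets of entries
\[
\Sigma=\{-2QW\le z<0\},\qquad\Sigma_-=\{-1\le z<0\},\qquad\Sigma_+=\{0\le z<D\}.
\]
Write $\mathcal U(\cdot)$ for the uniform distribution on a set. For a large constant $C_1$, put
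\[
\mu=\big(1-(C_1+1)\delta\big)\,\mathcal U(\Sigma^c)+C_1\delta\,\mathcal U(\Sigma_+)+\delta\,\mathcal U(\Sigma_-).
\]
We shall choose $c_1$ after $C_1$, with $(C_1+1)c_1\le1/2$. In the estimates that follow, $c$ and $C$ depend on neither. By Step 1 and \eqref{eq:a},
\[
d_1d_2\mu_{ij}\le\tfrac43+C(C_1+1)\delta N\le\tfrac43+C(C_1+1)c_1\Lambda\le\Lambda
\]
for small $c_1$, since $\Lambda\ge2$. So $\PP\in\mathcal D(r,\Lambda,h)$. Also $\mu_{ij}\ge1/(2d_1d_2)$ outside $\Sigma$, so that $\omega\le4/m$.

Let $G=\nu+H$ be given by Lemma \ref{lem:test} with $J=1$. It is a test for $M^*$. By Step 1, the conditions of Theorem \ref{thm:lower} hold with $p=c\delta$ and $q=cC_1\delta$.

We now build $T$. Partition the column types into $m^{D+1}$ boxes, of side $W$ in each coordinate of $u$ and of side $QW$ in $v$. Put $S_{ij}=1$ if $z_{ij'}>-1$ for some column $j'$ in the box of $j$, and $S_{ij}=-1$ otherwise. Then $S=1$ on the support of $G$, so $\langle G,S\rangle=0$. In a given row, $z$ varies by at most $(Q+D)W$ within a box. Hence $S=M^*$ outside $\Sigma$, and $\|S-M^*\|_{1,\mu}\le2\delta$.

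The matrix $S$ has at most $m^{D+1}$ distinct columns. The boxes form $m^D$ stacks in the direction of $v$, and each row of $S$ is nondecreasing along each stack. Listing the stacks one after another, each row changes sign at most $2m^D$ times.

Apply Lemma \ref{lem:hash} to $S$, with the distribution $(\mu+|G|/\|G\|_1)/2$ and accuracy $\delta/2$. Let $T$ be the resulting matrix or $S$ itself, whichever has smaller rank. For a suitable absolute constant $C_2$,
\[
\rank(T)\le k(m,\delta),\qquad\|T-M^*\|_{1,\mu}\le3\delta,\qquad|\langle G,T\rangle|\le2^D\delta .
\]
By \eqref{eq:b}, we may use $T$ in Theorem \ref{thm:lower}, and $F\le4\delta$. By \eqref{eq:c} and $\sigma(G)\le CN^{-D/2}$, the expression in braces is at least
\[
1-2^Dc_1-C/\sqrt{C_1}-C\sqrt{c_1}.
\]
Taking $C_1$ large and then $c_1$ small makes this at least $1/2$. The claim follows.

\medskip\noindent\emph{Step 3: choice of the parameters.}
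Let $W=\lceil C_3\ell^{4/D}\rceil$ with $C_3$ large, so that $W\le C\ell^4$ and $W^{D+1}\le C\ell^8$. Start from the pair $(m,\delta)=(1,c_1/W)$. It satisfies \eqref{eq:a} and \eqref{eq:b} by the assumptions on $d_2$ and $n$.

From a pair $(m,\delta)$, move to $(2m,\delta)$ if that pair satisfies \eqref{eq:a}, and to $(m,\delta/2)$ otherwise. All pairs visited satisfy \eqref{eq:a}. As $m$ stays bounded, $\delta$ tends to zero, so \eqref{eq:b} eventually fails. Let $(m,\delta)$ be the last pair before the first failure.

One move multiplies $k$ by at most $2^{D+1}$ and divides $\delta$ by at most $2$. Therefore
\[
\min\{K,n\delta/d_1\}\le2^{D+2}\ell\,k(m,\delta).
\]
Moreover, $(\delta+1/m)k(m,\delta)\le(C_2\ell^3+1)m^D$. So \eqref{eq:c} holds if $C_3$ is large, and Step 2 gives a law with $\Risk(\PP)\ge c\delta$.

It remains to show that $\delta\ge cW^{-D-1}\psi$. This is clear if $\delta=c_1/W$. Otherwise, the last halving of $\delta$ occurred because $(2m',2\delta)$ violated \eqref{eq:a} for some $m'\le m$. Together with \eqref{eq:b}, this gives
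\[
m\ge\frac cW\min\{\Lambda/\delta,\ d_2^{1/(D+1)}\},\qquad
\frac{n\delta}{d_1}\ge m^D\min\{m,1/\delta\}.
\]
If $\Lambda/\delta\le d_2^{1/(D+1)}$, then $\min\{m,1/\delta\}\ge c/(W\delta)$, and so
\[
\delta^{D+2}\ge cW^{-D-1}\Lambda^Dd_1/n .
\]
Otherwise $m\ge cd_2^{1/(D+1)}/W$, and so
\[
\delta\ge cW^{-D-1}d_1d_2/n\qquad\text{or}\qquad\delta^2\ge cW^{-D}d_1d_2^{D/(D+1)}/n .
\]
In each case $\delta\ge cW^{-D-1}\psi\ge c\ell^{-8}\psi$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:loss}]
Use random label noise with the given $\eta$. The convex function $\phi$ is Lipschitz on $[-B,B]$. So $\Delta$ is bounded, and \eqref{eq:bern} gives $\E[\Delta^2]\le C\Ex_\phi(M)$. As $e^{-x}\le1-x+x^2$ for $|x|\le1$, inequality \eqref{eq:central} holds with $c_0=\beta$ when $\beta$ is small. The first bound of Theorem \ref{thm:oracle} follows as before. The proof of Theorem \ref{thm:lower} uses only that bound and \eqref{eq:bern}. The three lower bounds depend on the loss only through Theorem \ref{thm:lower}.
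\end{proof}

\subsection{Proofs for Section \ref{sc:app}}

\begin{proof}[\bf Proof of Theorem \ref{thm:sep}]
Take the law of Step 2 above with
\[
m=1,\qquad\delta=c_1,\qquad W=N=\big\lfloor\min\{\Lambda,\,c_1d_2^{1/(D+1)}\}\big\rfloor .
\]
It depends on neither $n$ nor $K$. For $d_2\ge C$ we have $W\ge2$ and $W^D\ge cn^*/d_1$. Condition \eqref{eq:a} holds by construction, and \eqref{eq:b} holds because $k(1,c_1)=1$ and $n\ge Cd_1\ell$. Condition \eqref{eq:c} holds when $\min(n,Kd_1)$ is at most a small constant times $n^*$. This proves (i).

For (ii), let $\Delta=\mathbf 1\{Y\ne\sign(M_X)\}-\mathbf 1\{Y\ne M^*_X\}$. It vanishes where $M$ has the right sign. Elsewhere,
\[
\E[1-e^{-2\beta\Delta}\mid X]=(1-e^{-2\beta})(1-\eta-\eta e^{2\beta})\ge c .
\]
So \eqref{eq:central} and \eqref{eq:oracle} hold for the 0-1 loss and $\hat\rho_{0/1}$. Take $T=(z+1/(2N))/(QN)$. It has rank at most $r$, and
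\[
1\ge|T_{ij}|\ge\frac1{2QN^2}\ge\frac1{2d_2}>\frac1n .
\]
By Lemma \ref{lem:mass}, $\sign(M)=M^*$ almost surely under $\rho_T$, and $\KL(\rho_T\|\pi)\le Cd_1\ell$. Now (ii) follows from \eqref{eq:oracle}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:unif}]
Use the same $\eta$, and the grid of Step 1 with $D=t-2$ and $N=\lceil C_4(n/d_1)^{1/t}\rceil$. Here the integer $J\ge2$ and the number $C_4\ge J$ are constants chosen below. The assumptions on $n$ ensure that $QN^{D+1}\le d_2$ and $d_1\ell/n\le1/N$.

Let $\mu$ be uniform, and let $M^*=-1$ exactly on $\{-1\le z<0\}$. Then $M^*$ is the sign of the entrywise product $(z+\frac1{2N})(z+1+\frac1{2N})$. Each row of this product is a polynomial of degree two in the $t-1$ variables $(u,v)$. So the sign-rank is at most $t(t+1)/2\le r$.

Let $T$ be the all-ones matrix, and let $G$ be given by Lemma \ref{lem:test}. Then $\langle G,T\rangle=0$, $F\le2/N$ and $\omega=0$. We may take $p=c/N$ and $q=cJ/N$, with $c$ independent of $J$. The expression in braces in Theorem \ref{thm:lower} is at least
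\[
1-\frac C{\sqrt J}-C_J\sqrt{\frac{n}{d_1N^{t}}}.
\]
Taking $J$ large and then $C_4$ large makes this at least $1/2$. Hence $\Risk(\PP)\ge c/N$.
\end{proof}

\subsection{Lemmas}\label{sc:lemmas}

The first lemma is a variant of the prior mass computations of \citet{cottet} and \citet{ridgway}.

\begin{lemma}\label{lem:mass}
Let $1\le k\le K$, $\rank(T)\le k$ and $\|T\|_\infty\le3/2$. There is a probability measure $\rho_T$ on $\Theta$ with independent coordinates such that $\|M-T\|_\infty\le1/n$ almost surely and $\KL(\rho_T\|\pi)\le Ckd_1\ell$.
\end{lemma}

\begin{proof}
Split the singular values of $T$ evenly to write $T=UV^\top$, where $U$ and $V$ have $\rank(T)$ columns. Then $\|U\|_F^2=\|V\|_F^2\le\frac32\sqrt k\,d_1$. All entries of $U$ and $V$ are at most $\|T\|_\op^{1/2}\le d_1$ in absolute value.

For $l\le\rank(T)$, draw $\gamma_l$ from $\pi^\gamma$ conditioned on $[1,2]$. Draw $L_{il}$ and $R_{jl}$ uniformly within $\tau=1/(6nd_1^2)$ of $U_{il}$ and $V_{jl}$. These columns reproduce each entry of $T$ up to $k(2d_1\tau+\tau^2)\le1/(2n)$. The log-ratio of the density of $L_{il}$ to that of $\mathcal N(0,\gamma_l)$ is at most $C\ell+U_{il}^2$, and likewise for $R_{jl}$. So these columns contribute at most $Ckd_1\ell$ to the divergence.

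By Assumption \ref{as:prior} and the pigeonhole principle, some interval $I=[\bar\gamma,\bar\gamma(1+1/d_1)]$ with $\gamma_0\le\bar\gamma\le2\gamma_0$ has mass at least $(nd_1)^{-A_0}/d_1$. For $l>\rank(T)$, draw $\gamma_l$ from $\pi^\gamma$ conditioned on $I$. Draw $L_{il}$ and $R_{jl}$ from $\mathcal N(0,\bar\gamma)$ conditioned on having absolute value at most $\sqrt{2\bar\gamma d_1}$.

These remaining columns change each entry of $M$ by at most $2K\bar\gamma d_1\le1/(2n)$. By Chebyshev's inequality, the ratio of the density of each of their entries to that of $\mathcal N(0,\gamma_l)$ is at most
\[
(1+1/d_1)^{1/2}\big(1-1/(2d_1)\big)^{-1}\le e^{2/d_1}.
\]
Each such $l$ thus contributes at most $C\ell$ to the divergence, and there are at most $d_1$ of them. Finally, $\|M\|_\infty\le3/2+1/n\le B$, so $\rho_T$ is supported on $\Theta$.
\end{proof}

\begin{lemma}\label{lem:rot}
Let $\rho$ be a probability measure on $\Theta$, and let $\rank(T)\le k$. For every matrix $G$,
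\[
|\E_\rho\langle G,M-T\rangle|\le\|G\|_\op
\Big(\sqrt k+\sqrt{\min\{K,\,6\KL(\rho\|\pi)/d_1\}}\Big)\big(\E_\rho\|M-T\|_F^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto the row space of $T$. Put $Z=M(I-\Pi)=(M-T)(I-\Pi)$, so that $M-T=(M-T)\Pi+Z$. The two terms have ranks at most $k$ and $K$, and Frobenius norms at most $\|M-T\|_F$. The inequality $|\langle G,V\rangle|\le\|G\|_\op\sqrt{\rank(V)}\,\|V\|_F$ gives the bound with $\sqrt k+\sqrt K$. It remains to bound $\E_\rho\langle G,Z\rangle$ in terms of the divergence.

Let $O$ be a Haar-distributed orthogonal matrix of order $d_1$. For every square matrix $V$ of that order,
\begin{equation}\label{eq:haar}
\E\exp\langle V,O\rangle\le\exp\big(3\|V\|_F^2/(2d_1)\big).
\end{equation}
We recall the Gaussian comparison argument \citep{marcus}. A standard Gaussian matrix has polar decomposition $OP$, with $P$ independent of $O$ and $\E P=\alpha I$. We have $\E\tr P^2=d_1^2$ and $\E\tr P^4=d_1^2(2d_1+1)\le3d_1^3$. H\"older's inequality $(\E\tr P^2)^3\le(\E\tr P)^2\,\E\tr P^4$ gives $\alpha^2\ge d_1/3$. By Jensen's inequality, $\E\exp\langle V,O\rangle\le\E\exp(\langle V,OP\rangle/\alpha)=\exp(\|V\|_F^2/(2\alpha^2))$, which proves \eqref{eq:haar}.

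Under $\pi$, the law of $Z$ is invariant under left multiplication by orthogonal matrices. Also $\langle G,OZ\rangle=\langle GZ^\top,O\rangle$ and $\|GZ^\top\|_F\le\|G\|_\op\|Z\|_F$. So \eqref{eq:haar} gives, for every real $s$,
\[
\int\exp\Big\{s\langle G,Z\rangle-\frac{3s^2}{2d_1}\|G\|_\op^2\|Z\|_F^2\Big\}\,d\pi\le1 .
\]
By \eqref{eq:dv},
\[
s\,\E_\rho\langle G,Z\rangle\le\KL(\rho\|\pi)+\frac{3s^2}{2d_1}\|G\|_\op^2\,\E_\rho\|Z\|_F^2 .
\]
Optimizing over $s$ completes the proof.
\end{proof}

The next lemma combines a dyadic decomposition with hashing in the manner of \citet{bloom}.

\begin{lemma}\label{lem:hash}
Let $S$ be a $d_1\times d_2$ sign matrix whose columns can be ordered so that each row changes sign at most $s\ge1$ times. For every distribution $\mu$ and every $0<\epsilon\le1$, there is a matrix $T$ with
\[
\|T\|_\infty\le3/2,\qquad\|T-S\|_{1,\mu}\le\epsilon,\qquad\rank(T)\le C\ell^3s/\epsilon .
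\]
\end{lemma}

\begin{proof}
Consider the dyadic intervals of columns, which have $l_0=\lceil\log_2d_2\rceil+1$ levels. The positive set of row $i$ is a union of at most $s$ intervals. It is therefore the disjoint union of a family $\mathcal I_i$ of dyadic intervals, with at most $2s$ on each level.

Put $w=\lceil64l_0s/\epsilon\rceil$ and $t_0=\lceil4\log(2d_1d_2)\rceil$. For each level $l$ and each $t\in[t_0]$, give the intervals of level $l$ independent uniform colors from $[w]$. Let $Z^{l,t}_{ij}=1$ if the level-$l$ interval containing $j$ has the same color as some level-$l$ member of $\mathcal I_i$. Otherwise let $Z^{l,t}_{ij}=0$. Each $Z^{l,t}$ has at most $w$ distinct columns. Hence the matrix with entries
\[
T_{ij}=-1+\frac2{t_0}\sum_{l,t}Z^{l,t}_{ij}
\]
has rank at most $1+l_0t_0w\le C\ell^3s/\epsilon$.

Fix $(i,j)$. Exactly one member of $\mathcal I_i$ contains $j$ if $S_{ij}=1$, and none does otherwise. At the level of such a member, all $Z^{l,t}_{ij}$ equal $1$. The other $Z^{l,t}_{ij}$ are independent Bernoulli variables with means at most $2s/w$. If $V$ denotes their sum, then $T_{ij}-S_{ij}=2V/t_0$ and $\E V\le t_0\epsilon/32$.

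By Markov's inequality, $\|T-S\|_{1,\mu}>\epsilon$ has probability at most $1/16$. By Chernoff's bound,
\[
\PP(V\ge t_0/4)\le(e/8)^{t_0/4}\le e^{-t_0/4}\le\frac1{2d_1d_2}.
\]
So, with positive probability, both $\|T-S\|_{1,\mu}\le\epsilon$ and $\|T-S\|_\infty\le1/2$.
\end{proof}

The last lemma builds the test from a finite difference taken across the hyperplanes. Finite differences appear in discrepancy lower bounds for halfspaces in \citet{cms}.

\begin{lemma}\label{lem:test}
Let $z$ be as in \eqref{eq:z} with $D\ge1$, and let $1\le J\le N$ be an integer. There is a matrix $G=\nu+H$ such that $\nu$ is a probability distribution on $\{-1\le z<0\}$, and $H$ is supported on $\{0\le z<DJ\}$ with entries summing to $-1$. Moreover,
\[
\|G\|_1\le2^D,\qquad\|\nu\|_\infty\le\frac{CN}{d_1d_2},\qquad
\|H\|_\infty\le\frac{CN}{Jd_1d_2},\qquad\sigma(G)\le C_JN^{-D/2}.
\]
Here $C$ depends only on $D$, and $C_J$ only on $D$ and $J$.
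\end{lemma}

\begin{proof}
Fix a smooth function $\chi:\mathbb R\to[0,1]$ with compact support in $(-1,0)$ and equal to $1$ on $[-3/4,-1/4]$. Define coefficients $w_l$ and a function $g$ by
\[
\Big(1-\frac{x+\dots+x^J}{J}\Big)^D=\sum_{l=0}^{DJ}w_lx^l,\qquad
g(y)=\sum_{l=0}^{DJ}w_l\,\chi(y-l).
\]
Then $w_0=1$, $\sum_lw_l=0$, $\sum_l|w_l|\le2^D$, and $|w_l|\le2^D/J$ for $l\ge1$.

Let $G_0$ be the matrix with entries $g(z)$, indexed by row types and column types. Let $\Xi$ be the sum of $\chi(z)$ over all pairs of types. Shifting $v$ shows that $\chi(z-l)$ has the same sum for each $0\le l\le DJ$.

For $a\ne0$ and uniform $u$, the fractional part of $\langle a,u\rangle/N$ is uniform on a nontrivial finite subgroup of $\mathbb R/\mathbb Z$. At least a third of such a subgroup lies in $[1/4,3/4]$. Hence
\[
\Xi\ge(N^D-1)N^{D+1}/3\ge N^{2D+1}/6 .
\]
Let $m_i$ and $m'_j$ be the multiplicities of the types of row $i$ and column $j$. They satisfy $m_i\ge d_1/(2N^{D+1})$ and $m_j'\ge d_2/(2QN^{D+1})$. Put
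\[
G_{ij}=\frac{g(z_{ij})}{\Xi\,m_im'_j},
\]
and let $\nu$ be the contribution of $l=0$. All the claims except the last now follow. Passing from types to rows and columns gives
\[
\|G\|_\op\le\frac{\|G_0\|_\op}{\Xi\,(\min_im_i\,\min_jm'_j)^{1/2}}\le\frac{CN^{-D}\|G_0\|_\op}{\sqrt{d_1d_2}} .
\]
So it suffices to show that $\|G_0\|_\op\le C_JN^{D/2}$.

Write $e(x)=\exp(2\pi\mathrm ix)$ and $\hat g(s)=\int g(y)e(-sy)\,dy=\hat\chi(s)\sum_lw_le(-ls)$. The last sum vanishes to order $D$ at $s=0$, and $\chi$ is smooth. Thus
\begin{equation}\label{eq:ghat}
|\hat g(s)|\le C_J\min\{|s|^D,\,|s|^{-D-2}\}.
\end{equation}
Letting $b$ and $v$ range over $\mathbb Z$ exhibits $G_0$ as a submatrix of a block convolution operator. The norm of that operator is the supremum, over $\xi\in(0,1)$, of the norm of its symbol. By Poisson summation, the $(a,u)$ entry of the symbol is
\[
\sum_{l\in\mathbb Z}g\big(l-\langle a,u\rangle/N\big)e(-\xi l)
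=\sum_{s\in\xi+\mathbb Z}\hat g(s)\,e\big(-s\langle a,u\rangle/N\big).
\]
The symbol is therefore $\sum_{s\in\xi+\mathbb Z}\hat g(s)E_s^{\otimes D}$, where $E_s=(e(-sxy/N))_{0\le x,y<N}$.

We use the large sieve inequality \citep{mv}: if real numbers $\vartheta_x$ are $\zeta$-separated modulo one, the matrix $(e(\vartheta_xy))_{x,\,0\le y<N}$ has squared operator norm at most $N+1/\zeta$. There are three cases.
\begin{itemize}
\item If $0<|s|\le1$, the numbers $sx/N$ are $|s|/N$-separated. So $\|E_s\|_\op^2\le2N/|s|$.
\item If $1<|s|\le N$, split the rows into at most $3|s|$ blocks of at most $\lfloor N/|s|\rfloor$ consecutive rows. The same separation holds within each block. So $\|E_s\|_\op^2\le6N|s|$.
\item If $|s|>N$, then $\|E_s\|_\op^2\le N^2\le N|s|$.
\end{itemize}
Combining these bounds with \eqref{eq:ghat},
\[
\|G_0\|_\op\le(6N)^{D/2}\sup_{0<\xi<1}\sum_{s\in\xi+\mathbb Z}|\hat g(s)|\max\{|s|,1/|s|\}^{D/2}\le C_JN^{D/2}.\qedhere
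\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Ahmed et~al.(2024)]{ahmed}
M.~Ahmed, T.-M.~Cheung, H.~Hatami and K.~Sareen. Communication complexity and discrepancy of halfplanes. \emph{Symposium on Computational Geometry}, LIPIcs 293, 2024.

\bibitem[Alquier et~al.(2019)]{acl}
P.~Alquier, V.~Cottet and G.~Lecu\'e. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Annals of Statistics}, 47, 2019.

\bibitem[Alquier and Ridgway(2020)]{ridgway}
P.~Alquier and J.~Ridgway. Concentration of tempered posteriors and of their variational approximations. \emph{Annals of Statistics}, 48, 2020.

\bibitem[Bloom(1970)]{bloom}
B.~H.~Bloom. Space/time trade-offs in hash coding with allowable errors. \emph{Communications of the ACM}, 13, 1970.

\bibitem[Catoni(2007)]{catoni}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. Institute of Mathematical Statistics, 2007.

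\bibitem[Chazelle et~al.(1995)]{cms}
B.~Chazelle, J.~Matou\v{s}ek and M.~Sharir. An elementary approach to lower bounds in geometric discrepancy. \emph{Discrete \& Computational Geometry}, 13, 1995.

\bibitem[Chazelle and Welzl(1989)]{cw}
B.~Chazelle and E.~Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete \& Computational Geometry}, 4, 1989.

\bibitem[Cottet and Alquier(2018)]{cottet}
V.~Cottet and P.~Alquier. 1-bit matrix completion: PAC-Bayesian analysis of a variational approximation. \emph{Machine Learning}, 107, 2018.

\bibitem[Daniely et~al.(2014)]{daniely}
A.~Daniely, N.~Linial and S.~Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. \emph{Conference on Learning Theory}, 2014.

\bibitem[Davenport et~al.(2014)]{davenport}
M.~A.~Davenport, Y.~Plan, E.~van den Berg and M.~Wootters. 1-bit matrix completion. \emph{Information and Inference}, 3, 2014.

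\bibitem[Hatami et~al.(2022)]{hatami}
H.~Hatami, K.~Hosseini and S.~Lovett. Sign-rank vs.\ discrepancy. \emph{Theory of Computing}, 18(19), 2022.

\bibitem[Haussler(1995)]{haussler}
D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69, 1995.

\bibitem[Long and Servedio(2010)]{long}
P.~M.~Long and R.~A.~Servedio. Random classification noise defeats all convex potential boosters. \emph{Machine Learning}, 78, 2010.

\bibitem[Mai(2024)]{mai}
T.~T.~Mai. Misclassification excess risk bounds for PAC-Bayesian classification via convexified loss. arXiv preprint, August 2024.

\bibitem[Marcus and Pisier(1981)]{marcus}
M.~B.~Marcus and G.~Pisier. \emph{Random Fourier Series with Applications to Harmonic Analysis}. Princeton University Press, 1981.

\bibitem[Massart and N\'ed\'elec(2006)]{massart}
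P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Annals of Statistics}, 34, 2006.

\bibitem[Matou\v{s}ek(1999)]{matousek}
J.~Matou\v{s}ek. \emph{Geometric Discrepancy}. Springer, 1999.

\bibitem[Matou\v{s}ek et~al.(2020)]{mnt}
J.~Matou\v{s}ek, A.~Nikolov and K.~Talwar. Factorization norms and hereditary discrepancy. \emph{International Mathematics Research Notices}, 2020.

\bibitem[Montgomery and Vaughan(1973)]{mv}
H.~L.~Montgomery and R.~C.~Vaughan. The large sieve. \emph{Mathematika}, 20, 1973.

\bibitem[Srebro et~al.(2004)]{srebro}
N.~Srebro, N.~Alon and T.~Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. \emph{Advances in Neural Information Processing Systems}, 17, 2004.

\bibitem[Zhang(2004)]{zhang04}
T.~Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. \emph{Annals of Statistics}, 32, 2004.

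\bibitem[Zhang(2006)]{zhang06}
T.~Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Transactions on Information Theory}, 52, 2006.

\end{thebibliography}

\end{document}
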